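# Maximum Entropy Summaries of Planted Itemsets Can Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common test for a pattern miner is to plant some itemsets in random transactions and see whether it describes the result succinctly. We show that maximum entropy itemset summaries, the models behind the MTV algorithm of Mampaey, Vreeken, and Tatti, can fail this test however their itemsets are selected.

For every fixed $\varepsilon>0$ we construct noise-free sources on $N$ items in which $O(N)$ itemsets of at most 12 items are planted independently, and each item lies in $O(1)$ of them. The independence model wastes $\Omega(N)$ bits per transaction on these sources. Any summary that recovers more than an $\varepsilon$ fraction of this waste has $2^{\Omega(N)}$ itemsets, even if row and column margins are free. This is tight up to the constant in the exponent, as $2^k$ itemsets describe any noise-free source with $k$ planted itemsets exactly. At any fixed noise rate below $1/2$, there are sources with planted itemsets of larger constant size on which all subexponential summaries lose $\Omega(N)$ bits.

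We also treat noise-free sources in which every planted itemset has an item of its own. There $N^{O(\log N)}$ itemsets bring the loss below $1/N$ bits, while for every fixed $\xi\in(0,1)$ it can take $N^{\Omega(\log N)}$ itemsets to bring it below $N^{1-\xi}$ bits.

## 1. Introduction

A summary should be short when the data has a short explanation. For transaction data, perhaps the simplest explanation is a list of itemsets, each of which is put into a transaction independently of the others.

Think of customers who shop by recipe. Each customer picks some recipes and buys all of their ingredients. We see the baskets but not the choices. If there are only a few recipes, we would hope that a few itemset frequencies tell us most of what there is to know about the baskets.

Mampaey, Vreeken, and Tatti [2012] made the notion of such a summary precise. They turn a collection of itemset frequencies into the maximum entropy distribution that agrees with it, and score the collection by its likelihood and its size. One of their experiments, on a dataset called *Mosaic*, is the recipe scenario with five planted itemsets and a little noise. With the MDL score, their algorithm MTV finds the five itemsets. It then adds ten more, which the authors attribute to overlap between the planted ones.

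In this paper we determine how large this overhead can become. We allow unlimited computation and itemsets of any size, so our lower bounds apply to every improvement of the search. For noise-free sources with $k$ planted itemsets on $N$ items, the worst case is as follows. We call a source *anchored* if every planted itemset has an item that belongs to no other.

| Source | Goal | Itemsets needed |
|---|---|---|
| Anchored, each item in $O(1)$ planted itemsets | no loss | $O(N)$ |
| Anchored | any loss between $1/N$ and $N^{1-\xi}$ bits, for fixed $\xi\in(0,1)$ | $N^{\Theta(\log N)}$ |
| Planted itemsets of size at most 12, each item in $O(1)$ of them | remove any fixed fraction of the loss of the independence model | $2^{\Theta(k)}$, with $k=\Theta(N)$ |

The last line is our main result, and its constants depend on the chosen fraction. In these sources each item is independent of all but a constant number of others. Nevertheless, almost all of the dependence is invisible to itemsets with fewer than a constant fraction of the items, and exponentially many large itemsets are needed to see it.

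Such behavior is familiar from error-correcting codes, where patterns are combined by addition and can cancel. Unions never cancel. We overcome this by arranging the planted itemsets so that their union carries out an anonymous summation protocol. A small group of items then reveals a sum of hidden values and almost nothing else about them, and together these sums form a codeword.

Section 2 reviews related work, and Sections 3 and 4 fix the notation and the problem. Section 5 gives the upper bounds and settles the anchored case. Section 6 proves the exponential lower bound. Sections 7 and 8 discuss the results and conclude. Three proofs are deferred to the Appendix.

## 2. Related Work

### 2.1 Summarizing by Maximum Entropy

Several computational obstacles to maximum entropy modeling are known. Querying an itemset model is PP-hard [Tatti 2006]. Fitting the parameters is hard already for pairwise models [Bresler et al. 2014], and finding the most likely model of bounded treewidth is NP-hard [Srebro 2001]. Our bounds concern the existence of a good summary and need no complexity assumption.

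### 2.2 Models with Hidden Causes

Our noise-free sources are two-layer noisy-OR networks without failures. The learning of such networks has been studied by Kearns and Mansour [1998] and Halpern and Sontag [2013], and anchors are a standard assumption in that area [Halpern et al. 2015]. In probability theory the same distributions appear as Poisson representable processes [Forsström et al. 2024].

The closest result on representation concerns the undirected analogue. The visible distributions of restricted Boltzmann machines with hidden degree at most $r$ are exactly the Markov random fields of order $r$ [Bresler et al. 2019]. For that model, itemsets of size $r$ therefore suffice. We show that for unions, hidden degree 12 can require order $\Omega(N)$, even for a rough approximation.

It is well known that hiding variables can destroy locality [van Enter et al. 1993], and that interconnected hidden variables can simulate circuits [Bogdanov et al. 2008]. For unions, Coja-Oghlan et al. [2022] prove that low-degree polynomials fail to detect planted structure in certain regimes of group testing. Their bounds are for hypothesis tests on a random set system, and they do not bound the likelihood of a model tailored to a fixed one. We know of no earlier superpolynomial lower bound on the size of approximate maximum entropy summaries of planted itemsets.

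### 2.3 Techniques

The summation protocol is the *split and mix* protocol of Ishai et al. [2006]. Ghazi et al. [2020] and Balle et al. [2020] proved it secure with a constant number of messages per party. We need a pointwise form of security, in the spirit of the privacy blanket of Balle et al. [2019], and we prove it directly.

That sparse sums along an expander are locally independent is standard in coding theory [Sipser and Spielman 1996]. Restoring expansion by a closure is standard in lower bounds for convex relaxations, see for instance Benabbas et al. [2012]. Our upper bound for anchored sources uses the truncated inclusion-exclusion argument of Even et al. [1992].

## 3. Preliminaries and Notation

Let $A$ be a set of $N$ items. We treat a transaction $t$ both as a subset of $A$ and as a binary vector $(t_a)_{a\in A}$. The *frequency* of an itemset $X$ under a distribution is the probability that $X\subseteq t$. The *column margins* are the frequencies of the single items, and the *row margins* are the distribution of $|t|$. Logarithms are to base 2 unless written $\ln$. We write $H$ for entropy, $H_2$ for the binary entropy function, and $KL$ for the Kullback-Leibler divergence.

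Fix a distribution $\mu$, the *source*. A *summary* is a collection $\mathcal C$ of itemsets. A distribution *agrees with $\mu$ on $\mathcal C$* if it has the same column margins as $\mu$ and the same frequency for every $X\in\mathcal C$. Let $p^*_{\mathcal C}$ be the one of maximum entropy. The *loss* of the summary is
$$\operatorname{loss}(\mathcal C)=H(p^*_{\mathcal C})-H(\mu)=KL(\mu\,\|\,p^*_{\mathcal C}).$$
It is the expected number of bits wasted per transaction. In particular, $\operatorname{loss}(\emptyset)=\sum_aH(t_a)-H(\mu)$ is the loss of the independence model. If the row margins are imposed too, we write $\operatorname{loss}_{\rm row}(\mathcal C)$, which is at most $\operatorname{loss}(\mathcal C)$.

To bound the loss from below, it suffices to exhibit one agreeing distribution of high entropy. The bound then holds however the model is fitted. Call $p$ a *model on $\mathcal C$* if it is a limit of positive distributions whose logarithms are affine in the indicators of the imposed statistics. The maximum entropy distribution fitted to any dataset is of this form [Csiszár and Shields 2004, Section 3].

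**Lemma 3.1.** *Every model $p$ on $\mathcal C$ has $KL(\mu\|p)\ge\operatorname{loss}(\mathcal C)$. If the row margins are among the statistics, the same holds with $\operatorname{loss}_{\rm row}$.*

*Proof.* If $\log p$ is affine in the statistics, then $\mathbb E_\mu[-\log p]=\mathbb E_{p^*}[-\log p]\ge H(p^*)$. The left side is continuous in $p$ as a map into $[0,\infty]$, so the bound passes to limits. Subtract $H(\mu)$. ∎

For a dataset $D$, the BIC and MDL scores of Mampaey et al. [2012] equal $|D|$ times the entropy of the model fitted to $D$, plus a penalty. We use only two properties of the penalties. When $|D|\ge2$, each itemset adds at least half a bit. For fixed $N$, the penalty of any summary is $O(\log|D|)$.

## 4. Problem Statement

We name our sources after the experiment that suggested them.

**Definition 4.1.** A *mosaic source* is given by nonempty itemsets $Y_1,\dots,Y_k$ and probabilities $\pi_1,\dots,\pi_k$. Each $Y_i$ is planted independently with probability $\pi_i$, and the transaction is the union of the planted itemsets. The *overlap* is the largest number of $Y_i$ that share an item. The source is *anchored* if every $Y_i$ has an item that lies in no other $Y_j$.

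A source *with noise $\eta$* additionally flips each entry independently with probability $\eta$. Sources are noise-free unless we say otherwise.

**Example 4.2.** Plant $ac$ and $bc$, each with probability $1/2$. The transactions $\emptyset,ac,bc,abc$ are equally likely, so the entropy is 2 bits. Now give the five transactions $\emptyset,ac,bc,abc,c$ the probabilities
$$\tfrac14,\quad \tfrac14-\alpha,\quad \tfrac14-\alpha,\quad \tfrac14+\alpha,\quad \alpha .$$
This distribution agrees with the source on $\{ac,bc\}$, and its entropy exceeds 2 for small $\alpha>0$. Hence the planted itemsets alone have positive loss. Adding $abc$ forces $\alpha=0$.

**Problem 1 (Summary Size).** *Given a class of mosaic sources and a target loss, how many itemsets does a summary need in the worst case to reach the target?*

## 5. Summarizing by Unions

Example 4.2 suggests adding unions of planted itemsets. For an arbitrary transaction $t$, let $z_i$ indicate that $Y_i\subseteq t$. Let $o_a$ indicate that $z_i=1$ for some $Y_i$ containing $a$. Always $t_a\ge o_a$, and equality holds under $\mu$. So for any $p$ with the column margins of $\mu$,
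$$\delta_a:=p(t_a\ne o_a)=p(o_a=0)-\mu(o_a=0).\tag{1}$$

### 5.1 General Sources

**Theorem 5.1.** *For a noise-free mosaic source, the at most $2^k$ unions of planted itemsets form a summary with loss zero.*

*Proof.* Let $p$ agree with $\mu$ on the unions. Every product of the $z_i$ is the indicator of a union, so $z$ has the same distribution under $p$ and $\mu$. By (1), $t=o$ almost surely under both. Since $o$ is a function of $z$, we get $p=\mu$. ∎

### 5.2 Anchored Sources

**Theorem 5.2.** *Let $\mu$ be a noise-free anchored mosaic source on $N\ge2$ items.*

1. *If the overlap is $\Delta$, some summary of at most $2^\Delta N$ itemsets has loss zero.*
2. *For $0<\varepsilon\le1$ and $r=\lceil16\ln(3N/\varepsilon)\rceil$, the unions of at most $r$ planted itemsets have loss at most $\varepsilon$. There are at most $k^r\le N^r$ of them.*

*Proof.* Because of the anchors, under $\mu$ we have $z_i=1$ exactly when $Y_i$ was planted. Hence $H(\mu)=\sum_iH_2(\pi_i)$. If $p$ agrees with $\mu$ on a summary containing all the $Y_i$, then
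$$H(p)\le H_p(z)+\sum_aH_p(t_a\mid z)\le H(\mu)+\sum_aH_2(\delta_a).$$

For the first claim, take for each item $a$ all unions of planted itemsets that contain $a$. Their frequencies determine $p(o_a=0)$, so $\delta_a=0$.

For the second claim, the $z_i$ are $r$-wise independent under $p$, and $r\ge20$. Let $I$ be a set of indices with weight $w=\sum_{i\in I}\pi_i\le r/8+1$. Consider the probability that $z_i=0$ for all $i\in I$. Under both $p$ and $\mu$ it lies between the inclusion-exclusion sums of orders $r-1$ and $r$. These sums are the same for $p$ and $\mu$, and they differ from each other by at most $w^r/r!\le(ew/r)^r\le2^{-r}$.

If the indices with $a\in Y_i$ have total weight at most $r/8+1$, this gives $\delta_a\le2^{-r}$. Otherwise choose $I$ among them with $r/8\le w\le r/8+1$, and obtain $\delta_a\le p(o_a=0)\le e^{-r/8}+2^{-r}$. Since $H_2(\delta)\le2\sqrt\delta$, the loss is at most $3Ne^{-r/16}\le\varepsilon$. ∎

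No other choice of itemsets improves the order of the exponent, even when only pairs are planted.

**Theorem 5.3.** *For integers $n\ge1$ and $2\le r\le\Delta/2$, there is a noise-free anchored source with $n\Delta$ planted pairs on $n(\Delta+1)$ items such that every summary with at most $\frac12\binom\Delta r$ itemsets has loss at least $n8^{-r}$.*

*Proof.* Take $n$ disjoint stars, each with a hub and $\Delta$ leaves. Plant each hub-leaf pair with probability $\pi=r/\Delta$.

Fix a summary $\mathcal C$. We first work in one star, with hub $a$ and distribution $\mu_1$. Call a set $S$ of $r$ leaves *unused* if no member of $\mathcal C$ meets the leaves of this star in exactly $S$. At least half of the $r$-sets are unused.

Let $\tau_S$ be the signed measure with mass $(-1)^{|T|}$ on the transaction $\{a\}\cup T$, for each $T\subseteq S$. It gives total mass zero to the transactions supporting an itemset, unless the leaves of that itemset are exactly $S$. Let $\tau$ be the average of $\tau_S$ over the unused sets, and put
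$$m_0=(1-\pi)^\Delta\ge4^{-r},\qquad\alpha=2^{-r-1}m_0,\qquad\nu=\mu_1+\alpha\tau .$$
A random unused set contains $T$ with probability at most $2\pi^{|T|}$. For $T\neq\emptyset$ we have $\mu_1(\{a\}\cup T)\ge m_0\pi^{|T|}$. Thus $|\nu-\mu_1|\le2^{-r}\mu_1$ on the support of $\mu_1$. The only new transaction is $\{a\}$, with mass $\alpha$. So $\nu$ is a distribution, and it agrees with $\mu_1$ on the restrictions of all members of $\mathcal C$ to the star.

For a transaction with leaf set $T$, let $w(t)=\pi^{|T|}(1-\pi)^{\Delta-|T|}$. This equals $\mu_1$ on its support, and $\log w$ is affine in the items. Therefore
$$H(\nu)-H(\mu_1)=-\sum_t\nu(t)\log\frac{\nu(t)}{w(t)}.$$
Summing over the support of $\mu_1$ only, and using $\ln x\le x-1$ and $\sum|\tau|\le2^r$, we have
$$\sum\nu\ln\frac{\nu}{\mu_1}\le\sum(\nu-\mu_1)+\sum\frac{(\nu-\mu_1)^2}{\mu_1}\le-\alpha+2^{-r}\alpha2^r=0 .$$
The remaining transaction $\{a\}$ gives $H(\nu)-H(\mu_1)\ge\alpha\log(m_0/\alpha)=\alpha(r+1)\ge8^{-r}$.

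Do this in every star and take the product. Frequencies factor over the stars, so the product agrees with the source on $\mathcal C$, and the gains in entropy add. ∎

**Corollary 5.4 (of Theorem 5.3).** *For each fixed $\xi\in(0,1)$ and infinitely many $N$, there is a noise-free anchored source on which every summary with loss at most $N^{1-\xi}$ has $N^{\Omega(\log N)}$ itemsets.*

*Proof.* For large $\Delta$, take $r=\lfloor\frac13\log\Delta\rfloor$ and $n=\lceil(\Delta+1)^{2/\xi}\rceil$. Then $n8^{-r}>N/(\Delta+1)^2\ge N^{1-\xi}$, and $\binom\Delta r\ge(\Delta/r)^r=N^{\Omega(\log N)}$. ∎

## 6. Hiding Structure from Every Small Summary

Without anchors, bounded overlap no longer helps, and the exponential size in Theorem 5.1 is unavoidable. Call a summary *$\gamma$-small* if at most $2^{\gamma N}$ of its itemsets have more than $\gamma N$ items. There is no limit on the number of shorter itemsets.

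**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property. For infinitely many $N$ there is a noise-free mosaic source on $N$ items, with planted itemsets of size at most 12 and overlap at most $1/\gamma$, such that*
$$\operatorname{loss}(\emptyset)\ge\gamma N\qquad\text{and}\qquad\operatorname{loss}_{\rm row}(\mathcal C)\ge(1-\varepsilon)\operatorname{loss}(\emptyset)$$
*for every $\gamma$-small summary $\mathcal C$.*

Since $k\le N/\gamma$, this is a lower bound of $2^{\Omega(k)}$ itemsets. An additive version survives noise.

**Theorem 6.2.** *For every $\eta\in[0,1/2)$ there is a $\gamma>0$ with the following property. For infinitely many $N$ there is a mosaic source on $N$ items with noise $\eta$, with planted itemset sizes and overlap at most $1/\gamma$, such that $\operatorname{loss}(\mathcal C)\ge\gamma N$ for every $\gamma$-small summary $\mathcal C$.*

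The proofs occupy Sections 6.1 to 6.4. We choose the parameters in this order: a prime $q$, an integer $\lambda$ that is large in terms of $q$, and $g=\lambda^4$. These stay fixed while a multiple $M$ of 4 tends to infinity. Constants in $O(\cdot)$ may depend on $q$, but not on $\lambda$ or $M$.

### 6.1 Revealing Only a Sum

To *split* a secret in $\mathbb Z_q$ is to draw three *shares* in $\mathbb Z_q$ uniformly, subject to their sum being the secret. For secrets $\sigma\in\mathbb Z_q^K$, split each independently, and let $P_\sigma$ be the distribution of the histogram of all $3K$ shares. The histogram determines the sum of the secrets. The next lemma says that it usually reveals nothing more.

**Lemma 6.3.** *There is a constant $C_q\ge1$ such that for all $K\ge1$ and $s\in\mathbb Z_q$,*
$$\sum_h\ \min_{\sigma:\ \sigma_1+\dots+\sigma_K=s}P_\sigma(h)\ \ge\ 1-C_qK^{-1/(2q)} .$$

*Proof.* See Appendix A. ∎

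Put $\beta=C_q\lambda^{-1/(2q)}$, and take $\lambda$ so large that $\beta\le1/2$. For $K\ge\lambda$, let $R_{K,s}$ be the pointwise minimum in the lemma, normalized to a distribution. For every $\sigma$ with sum $s$ there is then a distribution $R'_\sigma$ with
$$P_\sigma=(1-\beta)R_{K,s}+\beta R'_\sigma.\tag{2}$$
Let $\bar R_K$ be the average of $R_{K,s}$ over $s$. Let $U_L$ be the distribution of the histogram of $L$ independent uniform elements of $\mathbb Z_q$. The average of $P_\sigma$ over all $\sigma$ is $U_{3K}$, so (2) gives the pointwise bound
$$\bar R_K\le2U_{3K}.\tag{3}$$

### 6.2 Constructing the Source

We connect $M$ *groups* to $3M/4$ *senders*, and write $\Gamma(W)$ for the senders adjacent to a set $W$ of groups. Let $d=\lfloor2^{-37}M\rfloor$.

**Lemma 6.4.** *There is a bipartite graph in which each group has three senders, each sender has four groups, and $|\Gamma(W)|\ge\frac74|W|$ whenever $|W|\le2d$.*

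*Proof.* See Appendix B. ∎

The items are the triples $(c,u,j)$ of a group $c$, a value $u\in\mathbb Z_q$, and a *slot* $j\in\{1,\dots,g\}$. Thus there are $Mqg$ items. A transaction $t$ is generated as follows, with all choices independent.

1. Each sender $v$ emits $K_v\sim\operatorname{Poi}(\lambda)$ *tokens*. Each has a uniform secret in $\mathbb Z_q$ and visits the four groups of $v$.
2. Each group $c$ gets $K'_c\sim\operatorname{Poi}(\lambda)$ *padding tokens*. These have secret 0 and visit only $c$.
3. At every group $c$ that it visits, a token splits its secret afresh. For each share $u$ it picks a uniform slot $j$ and adds $(c,u,j)$ to $t$.

Padding prevents the numbers of items in the groups from satisfying linear relations that a summary could exploit.

This is a mosaic source. Each token produces an itemset of at most 12 items. By Poisson thinning, the numbers of times that the different itemsets are produced are independent Poisson variables, so the itemsets are planted independently. An itemset containing an item of group $c$ lies within the four groups of one of the three senders of $c$. Hence the overlap is at most $3\cdot2^{4qg}$.

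Let $n_c\sim\operatorname{Poi}(4\lambda)$ be the number of tokens that visit $c$. Let $y_v$ be the sum of the secrets emitted by $v$. The secrets visiting $c$ then add up to
$$s_c=\sum_{v\in\Gamma(c)}y_v .$$
Two shares in group $c$ pick the same slot with probability at most $\mathbb E(3n_c)^2/g=O(\lambda^{-2})$.

**Lemma 6.5.** *For large $\lambda$, we have $\sum_aH(t_a)-H(t)\ge M(\frac14\log q-1)$.*

*Proof.* Let $f_c$ be the sum of the values $u$ over the items $(c,u,j)\in t$. It equals $s_c$ unless a slot is repeated. Given that some sender of $c$ emits a token, $s_c$ is uniform. For large $\lambda$ we therefore have $H(f_c)\ge\log q-\frac12$ and, by Fano's inequality, $H(f_c\mid s_c)\le\frac12$.

The vector $s$ is a function of $y$, so $H(f)\le\frac34M\log q+\frac M2$. The left side of the claim is the divergence of $t$ from the independence model, under which the $f_c$ are independent. By data processing it is at least $\sum_cH(f_c)-H(f)$, and the bound follows. ∎

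### 6.3 Constructing a Twin

We now build a transaction $t'$ that looks like $t$ on any $d$ groups, but in which most of the sums $s_c$ are replaced by independent ones.

First we generate $t$ in a different order. Draw all the counts $K_v$ and $K'_c$. For each group $c$, draw a list of $3n_c$ independent uniform slots, and toss a coin that shows heads with probability $\beta$. Draw the secrets. Then, independently for each group, draw a histogram $h_c$ as follows, where $\sigma$ lists the secrets visiting $c$:

- from $P_\sigma$, if $n_c<\lambda$;
- from $R'_\sigma$, if $n_c\ge\lambda$ and the coin shows heads;
- from $R_{n_c,s_c}$, otherwise.

Finally, sort the shares recorded in $h_c$ and pair them with the slots in the list. By (2), and since the slots are independent of the shares and of each other, this yields the same source.

Call a group *leaky* if $n_c<\lambda$, or its coin shows heads, or its list repeats a slot. Let $F_0$ consist of the senders that emit no token or are adjacent to a leaky group. Chebyshev's inequality gives $\Pr(n_c<\lambda)\le1/\lambda$, so $\mathbb E|F_0|=O(\beta M)$.

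Next we choose the set $B$ of groups that will be left unchanged. If $|F_0|>d/4$, it consists of all groups. Otherwise it is a largest set with
$$|B|\le2d\qquad\text{and}\qquad|\Gamma(B)\setminus F_0|\le\tfrac32|B|,$$
with ties broken by a fixed rule. Put $F=F_0\cup\Gamma(B)$. Both $B$ and $F$ depend only on the counts, coins, and slots.

**Lemma 6.6.** *We have $\mathbb E|B|=O(\beta M)$. For every nonempty set $W$ of at most $d$ groups outside $B$, some sender outside $F$ has exactly one neighbor in $W$. In particular, all leaky groups lie in $B$.*

*Proof.* Suppose that $|F_0|\le d/4$. Expansion gives $\frac74|B|-|F_0|\le\frac32|B|$, so $|B|\le4|F_0|\le d$. The set $B\cup W$ is larger than $B$ and has at most $2d$ groups, so it violates the second defining inequality. Subtracting the inequality for $B$ gives $|\Gamma(W)\setminus F|>\frac32|W|$. Only $3|W|$ edges leave $W$, so one of these senders receives exactly one. A leaky group $c$ has all its senders in $F$, and taking $W=\{c\}$ shows that $c\in B$.

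If $|F_0|>d/4$, no group lies outside $B$. Markov's inequality bounds the probability of this case, and so $\mathbb E|B|\le(4+4M/d)\,\mathbb E|F_0|=O(\beta M)$. ∎

The *context* $\omega$ consists of the counts, coins, and slots, the secrets emitted by the senders in $F$, and the histograms $h_c$ for $c\in B$. Given $\omega$, set $h'_c=h_c$ for $c\in B$, and draw $h'_c$ independently from $\bar R_{n_c}$ for $c\notin B$. The *twin* $t'$ is obtained from these histograms and the same slot lists.

**Lemma 6.7.** *Given $\omega$, the restrictions of $t$ and $t'$ to any set of at most $d$ groups have the same distribution. Moreover, $|t|=|t'|$ always.*

*Proof.* On $B$ the two transactions are equal and determined by $\omega$. So let $W$ be a set of at most $d$ groups outside $B$.

The histograms in $\omega$ involve no sender outside $F$, and every such sender emits a token. Hence the $y_v$ with $v\notin F$ are independent and uniform given $\omega$. The linear forms $\sum_{v\in\Gamma(c)\setminus F}y_v$, for $c\in W$, are linearly independent over $\mathbb Z_q$. Indeed, Lemma 6.6, applied to the support of a nontrivial combination, gives a variable that cannot cancel. The sums $s_c$ with $c\in W$ are therefore independent and uniform given $\omega$.

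No group in $W$ is leaky, so given these sums the $h_c$ are independent with distributions $R_{n_c,s_c}$. Averaging over the sums makes them independent with distributions $\bar R_{n_c}$, as in the twin.

Finally, a group outside $B$ repeats no slot, so both transactions have exactly $3n_c$ items in it. ∎

The twin is close to having independent items, with a bound that does not grow with $q$. This should be compared with Lemma 6.5.

**Lemma 6.8.** *For large $\lambda$, we have $\sum_aH(t_a)-H(t')\le9M$.*

*Proof.* See Appendix C. ∎

### 6.4 Including Large Itemsets

It remains to match the frequencies of itemsets that meet many groups. They must be matched exactly, since a model may give a rare itemset an enormous weight.

We treat both theorems at once. Replace each item by $b\ge1$ copies, which inherit its group and slot, so that $N=Mqgb$. Let $\zeta$ be a vector of $N$ independent flips of rate $\eta<1/2$, independent of everything else. Let $x$ and $x'$ be obtained from $t$ and $t'$ by copying and then applying the same $\zeta$. Then $x$ follows a mosaic source with noise $\eta$, with planted itemsets of size at most $12b$ and the same overlap as before. Call an itemset *wide* if it meets more than $d$ groups.

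**Lemma 6.9.** *Let $\lambda$ and then $M$ be large, and let $\mathcal C$ contain at most $(5/4)^d$ wide itemsets. There is a random transaction $x''$ that agrees with $x$ on $\mathcal C$ and has $H(x'')\ge H(x')-2$. If $\eta=0$, it also has the same row margins as $x$.*

*Proof.* Call an item *available* if its slot occurs in the list of its group, or if $\zeta$ flips it. Both $x$ and $x'$ contain only available items.

From a wide itemset choose $d$ items in distinct groups, and let $W$ be the set of these groups. Given the counts, the chosen items are available independently. The one in group $c$ is available with probability at most $\frac12+3n_c/g\le\frac12e^{6n_c/g}$. The sum $\sum_{c\in W}n_c$ involves at most $4d$ independent $\operatorname{Poi}(\lambda)$ variables, each at most four times. So all chosen items are available with probability at most
$$2^{-d}\exp\big(4d\lambda(e^{24/g}-1)\big)\le(3/4)^d,$$
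using $g=\lambda^4$ and that $\lambda$ is large.

Let $E$ be the event that some wide member of $\mathcal C$ consists of available items. It is determined by $(\omega,\zeta)$, and $\Pr(E)\le(15/16)^d$. Set $x''=x$ on $E$, and $x''=x'$ otherwise.

Condition on a value of $(\omega,\zeta)$ outside $E$. Wide members of $\mathcal C$ then occur in neither $x$ nor $x'$. Itemsets that are not wide have the same frequency in both, by Lemma 6.7. Hence $x''$ agrees with $x$ on $\mathcal C$. If $\eta=0$, then $|x''|=|x|$ by the same lemma. Lastly,
$$H(x')-H(x'')\le H(x'\mid x'')\le1+N\Pr(E)\le2$$
for large $M$. ∎

*Proof of Theorem 6.1.* Take $b=1$ and $\eta=0$. Choose $q$ with $\varepsilon(\frac14\log q-1)\ge10$, and then $\lambda$ large enough for the lemmas above. Both $N$ and $d$ grow linearly in $M$, so for a small enough $\gamma>0$, Lemma 6.9 applies to every $\gamma$-small summary. Lemmas 6.9, 6.8, and 6.5 give
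$$\operatorname{loss}(\emptyset)-\operatorname{loss}_{\rm row}(\mathcal C)\le\sum_aH(t_a)-H(x'')\le9M+2\le\varepsilon\operatorname{loss}(\emptyset).$$
Decreasing $\gamma$ if necessary ensures the bounds on the overlap and on $\operatorname{loss}(\emptyset)$. ∎

*Proof of Theorem 6.2.* Choose $q\ge2^{52}$ and $\lambda$ large. Lemmas 6.5 and 6.8 give $H(t')-H(t)\ge3M$.

A majority vote over the $b$ copies recovers an entry of $t'$ from $x'$ with error probability at most $e^{-2b(1/2-\eta)^2}$. By Fano's inequality, a large constant $b$ gives $H(t'\mid x')\le M$. The pairs $(t',\zeta)$ and $(t',x')$ determine each other, so
$$H(x')=H(t')+H(\zeta)-H(t'\mid x')\ge H(t)+H(\zeta)+2M\ge H(x)+2M .$$
For small enough $\gamma$, Lemma 6.9 now gives $\operatorname{loss}(\mathcal C)\ge2M-2\ge\gamma N$ for every $\gamma$-small summary, and the bounds on size and overlap hold as well. ∎

### 6.5 Consequences for BIC and MDL

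On these sources, model selection returns a summary that generalizes poorly when the data is of subexponential size, and one of exponential size when the data is abundant.

**Corollary 6.10 (of Theorem 6.1).** *Let $\mu$ be a source from Theorem 6.1. Use BIC or MDL, with the column margins and optionally the row margins as background knowledge.*

1. *Let $D$ be any dataset with $2\le|D|\le2^{\gamma N}/(2N)$. If a summary scores no worse on $D$ than the empty summary, its fitted model $p$ has $KL(\mu\|p)\ge(1-\varepsilon)\operatorname{loss}(\emptyset)$.*
2. *Let $D$ consist of the first $m$ of a sequence of independent draws from $\mu$. Almost surely, for all large $m$, every optimal summary has more than $2^{\gamma N}$ itemsets.*

*Proof.* The likelihood term of the empty summary is at most $N|D|$, and each itemset costs at least half a bit. A summary as in the first claim thus has at most $2N|D|\le2^{\gamma N}$ itemsets. Apply Theorem 6.1 and Lemma 3.1.

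For the second claim, the empirical distribution converges to $\mu$ almost surely. We can therefore write it as $(1-\theta)\mu+\theta\mu'$, with $\mu'$ a distribution and $\theta\to0$. Let $p^*$ be the maximum entropy distribution of a $\gamma$-small summary under $\mu$. Then $(1-\theta)p^*+\theta\mu'$ meets the empirical constraints. By concavity of entropy, the score per transaction is at least $(1-\theta)\big(H(\mu)+(1-\varepsilon)\gamma N\big)$. The score per transaction of the collection of all itemsets tends to $H(\mu)$, which is eventually smaller. ∎

## 7. Discussion

The obstacle in Theorem 6.1 lies in the model class. Replacing the greedy search of MTV by an exact one, or lifting its limit on the number of items per group, does not affect it. Neither does any feature that depends on at most $\gamma N$ items, such as an itemset with negated items or a clique table of a junction tree. Such a feature is a linear combination of short itemsets, and a $\gamma$-small summary may contain all of those. By contrast, a model that can refer to the hidden planting decisions describes the source exactly with $k$ itemsets and $k$ numbers.

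Our results are for the worst case. The constants in Section 6 are very large and the planting probabilities are small constants, so the construction does not predict the behavior of MTV on data of the size of *Mosaic*. Under noise we prove a linear loss, but not that an arbitrarily small fraction of the original loss is recovered. For samples of moderate size, our bounds concern the likelihood of fresh transactions and not the training score.

We do not know whether itemsets planted at random positions can also force exponential summaries. We also do not know the smallest size of planted itemsets for which Theorem 6.1 holds.

## 8. Conclusion

We determined the worst-case size of maximum entropy summaries of noise-free planted itemsets, up to constants in the exponents. With anchors and bounded overlap it is at most linear, and with anchors alone it is quasi-polynomial. Without anchors it is exponential, even if the planted itemsets have at most 12 items, the overlap is bounded, and only a fixed fraction of the dependence has to be explained.

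## Appendix

### A. Proof of Lemma 6.3

We may assume $K\ge2$, since $C_q\ge1$. A histogram with a known total is determined by its entries at $u\ne0$. We therefore use characteristic functions on the torus $(\mathbb R/2\pi\mathbb Z)^{q-1}$, with the convention $\theta_0=0$. The histogram of the shares $(u,v,w)$ of one secret $a$ has characteristic function
$$\varphi_a(\theta)=\mathbb E\,e^{i(\theta_u+\theta_v+\theta_w)} .$$

Let $\Theta$ be the set of the $q$ homomorphisms $\mathbb Z_q\to\mathbb R/2\pi\mathbb Z$, viewed as points of the torus. For $\chi\in\Theta$ we have $\varphi_a(\theta+\chi)=e^{i\chi_a}\varphi_a(\theta)$. If $|\varphi_a(\theta)|=1$, then $\theta_u+\theta_v+\theta_w$ is the same for all triples with sum $a$. Comparing $(u,v,w)$ with $(u+v,0,w)$ shows that $\theta\in\Theta$.

Any two of the three shares are independent and uniform. So the mean and covariance of their histogram are those of three independent uniform elements, whatever $a$ is. On the coordinates $u\ne0$ this covariance is positive definite.

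Let $\chi$ be a point of $\Theta$ nearest to $\theta$, at distance $\rho$. Taylor expansion for small $\rho$, and compactness for the other $\theta$, give constants $\kappa,C>0$, depending only on $q$, such that for all $a,a'$,
$$|\varphi_a(\theta-\chi)|\le e^{-\kappa\rho^2},\qquad|\varphi_a(\theta-\chi)-\varphi_{a'}(\theta-\chi)|\le C\rho^3 .$$
Suppose that $\sigma$ and $\sigma'$ both have sum $s$. Shifting by $\chi$ multiplies their characteristic functions by the same factor $e^{i\chi_s}$. Telescoping then gives
$$\Big|\prod_\ell\varphi_{\sigma_\ell}(\theta)-\prod_\ell\varphi_{\sigma'_\ell}(\theta)\Big|\le CK\rho^3e^{-\kappa(K-1)\rho^2}.$$
By Fourier inversion in dimension $q-1$, uniformly in $h,\sigma,\sigma'$,
$$|P_\sigma(h)-P_{\sigma'}(h)|=O\big(K\cdot K^{-(q+2)/2}\big)=O(K^{-q/2}).$$

Let $Q$ be the set of histograms with $|h(u)-3K/q|\le K^{1/2+1/(4q)}$ for all $u\ne0$. Then $|Q|=O(K^{(q-1)/2+1/4})$. Fix one $\sigma'$ with sum $s$. Chebyshev's inequality gives $P_{\sigma'}(Q)\ge1-O(K^{-1/(2q)})$. Consequently
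$$\sum_{h\in Q}\min_\sigma P_\sigma(h)\ge P_{\sigma'}(Q)-O(|Q|K^{-q/2})\ge1-O(K^{-1/(2q)})-O(K^{-1/4}).$$
Since $q\ge2$, the lemma follows. ∎

### B. Proof of Lemma 6.4

Take three independent uniform partitions of the groups into $M/4$ labeled quadruples, and make each quadruple a sender.

Fix a set $W$ of $i\le2^{-36}M$ groups, and reveal their senders in $3i$ steps. Given the past, a step reveals a sender seen before with probability at most $3i/(M-i)\le4i/M$. If $|\Gamma(W)|<7i/4$, this happens in more than $5i/4$ steps, which has probability at most $2^{3i}(4i/M)^{5i/4}$.

There are at most $(eM/i)^i$ sets of size $i$, and $8e\cdot4^{5/4}<2^7$. So some set fails with probability at most
$$\sum_{1\le i\le2^{-36}M}\big(2^7(i/M)^{1/4}\big)^i\le\sum_{i\ge1}4^{-i}<1 .\qquad∎$$

### C. Proof of Lemma 6.8

We compare the twin with a reference distribution $p_0$. Independently for each group, draw a length $L_c\sim\operatorname{Poi}(12\lambda)$, a list of $L_c$ uniform slots, and a histogram from $U_{L_c}$. Pair the shares with the slots as before. By Poisson thinning, the items are independent under $p_0$.

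By Lemma 6.7, $t'$ has the column margins of $t$. The quantity to be bounded is thus the divergence of $t'$ from the product of its own marginals, which is at most $KL(t'\|p_0)$.

For the twin, put $L_c=3n_c$. Given the lengths, the slot lists have the same distribution in both experiments. Data processing and the chain rule split the divergence into a term for the lengths and a term for the histograms given the lengths and slots. By convexity, conditioning further on $\omega$ can only increase the second term. Hence
$$KL(t'\|p_0)\le KL\big(L\,\big\|\operatorname{Poi}(12\lambda)^{\otimes M}\big)+\mathbb E\,KL\Big(h'\mid\omega\ \Big\|\ \bigotimes_cU_{L_c}\Big).\tag{4}$$

We use the following bound on the Poisson mass function with mean $m$:
$$-\ln\operatorname{Poi}_m(\ell)\le\frac{(\ell-m)^2}{m}+1+\tfrac12\ln(\ell+1).\tag{5}$$
It is immediate for $\ell=0$. For $\ell\ge1$ it follows from $\ell!\le e\sqrt\ell(\ell/e)^\ell$ and $\ln x\le x-1$.

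**The lengths.** Given the sender counts $K_v$, the $L_c$ are independent, and each is an injective function of $K'_c$. By convexity, the first term of (4) is at most
$$\sum_c\Big(\mathbb E\big[-\log\operatorname{Poi}_{12\lambda}(L_c)\big]-H(K'_c)\Big).$$
The length $L_c$ has mean $12\lambda$ and variance $36\lambda$. By (5) and Jensen's inequality, the expectation is at most $4+\frac12\ln(13\lambda)$ nats. The largest mass of $\operatorname{Poi}(\lambda)$ is attained at $\lambda$, and Stirling's bound shows that it is at most $(2\pi\lambda)^{-1/2}$. So $H(K'_c)\ge\frac12\ln(2\pi\lambda)$ nats. The difference is below 4.4 nats, which is less than 7 bits. The first term of (4) is therefore at most $7M$.

**The histograms.** Given $\omega$, the $h'_c$ are independent. By (3), each group outside $B$ contributes at most 1 bit. A group in $B$ has a fixed histogram and contributes $Z_c=-\log U_{L_c}(h_c)$. We define $Z_c$ by this formula for all groups.

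For a histogram $h$ with total $\ell$ we have $\operatorname{Poi}_{12\lambda}(\ell)\,U_\ell(h)=\prod_u\operatorname{Poi}_m(h(u))$, where $m=12\lambda/q$. Hence
$$0\le Z_c\le-\sum_u\log\operatorname{Poi}_m(h_c(u)).$$
Each $h_c(u)$ has mean $m$ and is a sum of $\operatorname{Poi}(4\lambda)$ many independent, identically distributed terms in $\{0,1,2,3\}$. Its second and fourth cumulants are $O(\lambda)$, so its fourth central moment is $O(\lambda^2)$. Together with (5) and $\ln(\ell+1)\le\ln(m+1)+(\ell+1)/(m+1)$, this gives $\mathbb EZ_c^2=O(\log^2\lambda)$.

By the Cauchy-Schwarz inequality and Lemma 6.6,
$$\mathbb E\sum_{c\in B}Z_c\le\Big(\mathbb E|B|\cdot\sum_c\mathbb EZ_c^2\Big)^{1/2}=O\big(\sqrt\beta\log\lambda\big)\,M .$$
Since $\beta=C_q\lambda^{-1/(2q)}$, this is at most $M$ for large $\lambda$. The second term of (4) is then at most $2M$, and the total is at most $9M$. ∎

## References

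Balle, B., Bell, J., Gascón, A., and Nissim, K. 2019. The privacy blanket of the shuffle model. In *CRYPTO*.

Balle, B., Bell, J., Gascón, A., and Nissim, K. 2020. Private summation in the multi-message shuffle model. In *CCS*.

Benabbas, S., Georgiou, K., Magen, A., and Tulsiani, M. 2012. SDP gaps from pairwise independence. *Theory of Computing 8*.

Bogdanov, A., Mossel, E., and Vadhan, S. 2008. The complexity of distinguishing Markov random fields. In *APPROX-RANDOM*.

Bresler, G., Gamarnik, D., and Shah, D. 2014. Hardness of parameter estimation in graphical models. arXiv:1409.3836.

Bresler, G., Koehler, F., and Moitra, A. 2019. Learning restricted Boltzmann machines via influence maximization. In *STOC*. arXiv:1805.10262.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., Wein, A. S., and Zadik, I. 2022. Statistical and computational phase transitions in group testing. In *COLT*.

Csiszár, I. and Shields, P. C. 2004. Information theory and statistics: A tutorial. *Foundations and Trends in Communications and Information Theory 1*, 4.

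Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. 1992. Approximations of general independent distributions. In *STOC*.

Forsström, M. P., Gantert, N., and Steif, J. E. 2024. Poisson representable processes. arXiv:2401.13412.

Ghazi, B., Manurangsi, P., Pagh, R., and Velingker, A. 2020. Private aggregation from fewer anonymous messages. In *EUROCRYPT*. arXiv:1909.11073.

Halpern, Y., Horng, S., and Sontag, D. 2015. Anchored discrete factor analysis. Preprint.

Halpern, Y. and Sontag, D. 2013. Unsupervised learning of noisy-or Bayesian networks. In *UAI*. arXiv:1309.6834.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. 2006. Cryptography from anonymity. In *FOCS*.

Kearns, M. and Mansour, Y. 1998. Exact inference of hidden structure from sample data in noisy-OR networks. In *UAI*. arXiv:1301.7391.

Mampaey, M., Vreeken, J., and Tatti, N. 2012. Summarizing data succinctly with the most informative itemsets. *ACM Transactions on Knowledge Discovery from Data 6*, 4. arXiv:1904.11134.

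Sipser, M. and Spielman, D. A. 1996. Expander codes. *IEEE Transactions on Information Theory 42*, 6.

Srebro, N. 2001. Maximum likelihood bounded tree-width Markov networks. In *UAI*. arXiv:1301.2311.

Tatti, N. 2006. Computational complexity of queries based on itemsets. *Information Processing Letters 98*, 5. arXiv:1902.00633.

van Enter, A. C. D., Fernández, R., and Sokal, A. D. 1993. Regularity properties and pathologies of position-space renormalization-group transformations. *Journal of Statistical Physics 72*.
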